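# Filling In Partially Defined Lipschitz Functions with Two Evaluations per Point When a Bound on the Constant Is Known

Claude

*Autonomous unpublished manuscript*

**Abstract.** A black-box Lipschitz function defined only on a closed, possibly nonconvex and disconnected subset $Q$ of the $N$-dimensional cube is considered. A penalty method needs its missing values to be filled in so that the result is again Lipschitz. We count the evaluations required for one missing value by a deterministic rule without memory, when nearby feasible points can be found. If a bound $L$ on the constant is known, two evaluations suffice in every dimension, the second point being chosen after the first value is seen. With nearest feasible points in the maximum norm, the filled function has constant at most $192NL$. In the worst case over $Q$, the order $N$ is optimal for any fixed number of evaluations, one evaluation is insufficient, and non-adaptive rules need $N+1$. If the constant is unknown, exactly $N+1$ evaluations are needed by monotone rules, and at least $\sqrt{N+1}$ by arbitrary rules. A constant independent of the dimension requires exponentially many evaluations.

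## 1. Introduction

In many global optimization problems the objective function is the output of a simulation that can be run only at feasible points. Sergeyev, Pugliese and Famularo [20] study problems with the following features:

- (i) the objective function is an expensive black box;
- (ii) the feasible region consists of disjoint nonconvex pieces;
- (iii) the functions are Lipschitz, with unknown constants;
- (iv) the functions are only partially defined.

They use the index scheme (see [21]) instead of a penalty, and explain the choice by (iv). A penalty function must be defined over the whole search domain. The obvious substitutes for a missing value, a large number or the value at the nearest feasible point, destroy the Lipschitz property.

This leaves open whether the obstacle belongs to these two substitutes or to the problem itself. Lipschitz extensions always exist, but McShane's formula [17] uses all the values of the function in order to produce one. In view of (i), the question is: *how many evaluations does it take to fill in one missing value?*

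The classical economical constructions go back to Whitney [22]. They average nearby values with a partition of unity, and need as many values as the multiplicity of a cover. By Lebesgue's covering theorem this is at least $N+1$. The link between such covers and extension is developed in [14]. Linear extension operators increasing the constant by a factor $O(N)$ exist for every norm [12], and $O(\sqrt N)$ is possible for the Euclidean [16] and maximum [18] norms. These factors are obtained without restricting the number of evaluations. Operators of bounded depth, linear or not, are studied for smoother classes (see [7, 11]), with the points to be read fixed independently of the data. Adaptive reading is allowed for local Lipschitz filters [1, 10, 15], which address a different task, the correction of a possibly non-Lipschitz function on a graph.

In this paper it is shown that adaptivity removes the barrier $N+1$. We consider deterministic rules that treat every point separately, and count only evaluations of the objective function. The table gives the least number of evaluations for which the Lipschitz constant grows by a factor bounded independently of the feasible region.

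| Rules | Bound on the constant known | Constant unknown |
|---|---|---|
| non-adaptive | $N+1$ | $N+1$ |
| adaptive, monotone in the data | $2$ | $N+1$ |
| adaptive, arbitrary | $2$ | between $\sqrt{N+1}$ and $N+1$ |

The upper bound $N+1$ and the non-adaptive row are classical in substance. The other statements are, to our knowledge, new. We also prove that in the maximum norm the best factor attainable with two evaluations, or with any larger fixed number, has order $N$. A bounded factor requires $2^{\Omega(N)}$ evaluations.

The rule with two evaluations is based on one idea. We partition the product of the domain and the axis of values, and decide for each cell, by a single evaluation, whether it lies below the graph. Many cells lie over a given point, but they lie at different heights. One rough value therefore decides all of them except one.

Section 2 states the problem formally and describes the algorithm. Section 3 establishes its Lipschitz properties and derives an exact penalty function. The lower bounds are proved in Section 4. Section 5 contains conclusions.

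## 2. Theoretical background and the filling algorithm

Let $D=[-1/2,1/2]^N$, $N\ge2$, and let $Q\subset D$ be nonempty and closed. We are interested in the problem
$$\varphi^*=\min\{\varphi(y):y\in Q\},\tag{1}$$
where $\varphi$ is defined only on $Q$. Unless stated otherwise, $\|\cdot\|$ is the maximum norm and $\operatorname{Lip}$ is the least Lipschitz constant in this norm.

A *filling rule of depth $k$* for $Q$ assigns a deterministic procedure to each $y\in D$. The procedure evaluates $\varphi$ at no more than $k$ points of $Q$ and returns a number $E\varphi(y)$, equal to $\varphi(y)$ if $y\in Q$. Each point may depend on $y$ and on the values already obtained by this procedure. No information is passed from one $y$ to another. The rule is *non-adaptive* if the points depend only on $y$. It is *monotone* if $\varphi\le\psi$ implies $E\varphi\le E\psi$ on the class of functions for which it is intended.

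For $\Lambda,K\ge1$ we speak of a *$(\Lambda,K)$-rule* if:

- $E\varphi$ is continuous whenever $\operatorname{Lip}\varphi\le\Lambda$;
- $\operatorname{Lip}E\varphi\le K$ whenever $\operatorname{Lip}\varphi\le1$.

Thus $\Lambda$ measures the uncertainty about the constant. After scaling, a known bound $L$ with the guarantee $\operatorname{Lip}E\varphi\le KL$ corresponds to $\Lambda=1$. A *rule for an unknown constant* must satisfy $\operatorname{Lip}E\varphi\le K\operatorname{Lip}\varphi$ for all Lipschitz $\varphi$. It is a $(\Lambda,K)$-rule for every $\Lambda$.

In the lower bounds the rule may know $Q$ completely. Our algorithms use $Q$ only through a *repair map* $\pi:D\to Q$ and a function $r:D\to[0,\infty)$ such that, for some $\kappa\ge1$,
$$\|\pi(y)-y\|\le\kappa\, r(y),\qquad \operatorname{Lip}r\le1,\qquad r=0\ \text{ on }Q.\tag{2}$$
The map $\pi$ need not be continuous. For every $Q$, a nearest feasible point and $r(y)=\operatorname{dist}(y,Q)$ satisfy (2) with $\kappa=1$. Larger values of $\kappa$ allow approximate repair. By (2), $0<r\le1$ outside $Q$.

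For $z\in\mathbb R^N$ let $\bar z\in D$ be obtained by truncating the coordinates of $z$ to $[-1/2,1/2]$, and put
$$f(z)=\varphi(\pi(\bar z)).$$
This is the discontinuous substitute discussed in [20]. One value of $f$ costs one evaluation.

Let $\operatorname{Lip}\varphi\le L$. For $y\in D$ we have $\|\bar z-y\|\le\|z-y\|$, so (2) gives $\|\pi(\bar z)-y\|\le\kappa(r(y)+2\|z-y\|)$. Hence, for $y,y'\in D$ and $z,z'\in\mathbb R^N$,
$$|f(z)-f(z')|\le\kappa L\big(r(y)+r(y')+2\|z-y\|+2\|z'-y'\|+\|y-y'\|\big).\tag{3}$$
In particular,
$$|f(z)-f(y)|\le2\kappa L\big(r(y)+\|z-y\|\big).\tag{4}$$

Suppose now that $L>0$ is known, and set
$$B=12\kappa L,\qquad A=4NB.$$
A *scale* is a number $s=2^j$, $j\in\mathbb Z$. The *cell* of scale $s$ over $y\in D$ at height $h\in\mathbb R$ is the integer vector
$$c_s(y,h)=\big(\lfloor h+y_1/s\rfloor,\dots,\lfloor h+y_N/s\rfloor,\ \lfloor h-y_1/s\rfloor,\dots,\lfloor h-y_N/s\rfloor\big).$$
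To a cell $c$ of scale $s$ we attach a *node* $z(c)\in\mathbb R^N$ and a *threshold* $\theta(c)$:
$$z_i(c)=\frac s2\,(c_i-c_{N+i}),\qquad \theta(c)=Bs\Big(1+2\sum_{i=1}^{2N}c_i\Big).$$
For $c=c_s(y,h)$ these definitions give
$$\|z(c)-y\|\le s/2,\qquad Ash-As+Bs<\theta(c)\le Ash+Bs.\tag{5}$$
The cell is called *low* if $\theta(c)\le f(z(c))$. This property depends on the cell only, and not on the point $y$ from which it is seen.

For $r(y)\le2s$ put
$$F_s(y)=As\cdot\sup\{h:\ c_s(y,h)\text{ is low}\}.\tag{6}$$
Neighbouring scales are joined by
$$E\varphi(y)=\Big(2-\frac{r(y)}s\Big)F_s(y)+\Big(\frac{r(y)}s-1\Big)F_{2s}(y),\qquad s\le r(y)\le2s.\tag{7}$$
When $r(y)$ is itself a scale, both admissible choices of $s$ give the same value. The number $E\varphi(y)$ is computed as follows.

**Step 1.** If $r(y)=0$, return $\varphi(y)$. Otherwise choose the scale $s$ with $s\le r(y)<2s$ and evaluate $f(y)$.

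**Step 2.** Find the unique integer multiple $\tau$ of $Bs$ in the interval $\big(f(y)-Bs/2,\ f(y)+Bs/2\big]$.

**Step 3.** Consider the cells of scales $s$ and $2s$ over $y$. Mark those with $\theta(c)<\tau$ as low, and those with $\theta(c)>\tau$ as not low.

**Step 4.** If one of these cells has $\theta(c)=\tau$, evaluate $f(z(c))$ and decide whether it is low.

**Step 5.** Return the value given by (6) and (7).

As $h$ grows, the cell over $y$ changes at the heights congruent to $\pm y_i/s$ modulo one. Sorting these $2N$ residues for each of the two scales is enough to carry out Steps 3–5. Apart from the calls to $\pi$, $r$ and $\varphi$, the work is therefore $O(N\log N)$ arithmetic operations.

Some means of finding feasible points, such as (2), is indispensable. Suppose that a procedure can only make $k$ trials, each of which returns the value of a 1-Lipschitz constraint $G$ and, if $G\le0$, the value of $\varphi$. Run it at $y=0$ and answer $G=\delta$ to every trial, with $\delta>0$ small. One of the points $z=(4j\delta,0,\dots,0)$, $1\le j\le k+1$, is at distance at least $2\delta$ from all the trials. The answers agree with $G(x)=\min\{\delta,\|x-z\|-\delta\}$, both for $\varphi\equiv0$ and for $\varphi\equiv1$. One of the two filled functions then has constant at least $1/(8(k+1)\delta)$, which is unbounded as $\delta\to0$.

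## 3. Lipschitz conditions for the filled function

We begin with two lemmas that reduce the analysis to a single scale. In both, $\operatorname{Lip}\varphi\le L$.

**Lemma 1.** *Let $F:D\to\mathbb R$ coincide with $\varphi$ on $Q$. Suppose that for every $y\notin Q$*
$$|F(y)-f(y)|\le C_1r(y),\qquad \limsup_{y'\to y}\frac{|F(y')-F(y)|}{\|y'-y\|}\le C_2,$$
*where $C_1\ge0$ and $C_2\ge C_1+2\kappa L$. Then $\operatorname{Lip}F\le C_2$.*

**Proof.** For $q\in Q$ and $y\in D$ we have $r(y)\le\|y-q\|$, and (4) gives $|f(y)-\varphi(q)|\le2\kappa L\|y-q\|$. Thus $|F(y)-F(q)|\le C_2\|y-q\|$. By the triangle inequality, this proves the claim for the ends of any segment that meets $Q$. On a segment that avoids $Q$, the upper pointwise Lipschitz constant is everywhere at most $C_2$, so $F$ is $C_2$-Lipschitz there. ∎

**Lemma 2.** *Let $C\ge\kappa L$. Suppose that, for every scale $s$, a function $F_s$ on $\{y\in D:r(y)\le2s\}$ satisfies*
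$$|F_s(y)-f(y)|\le Cs,\tag{8}$$
$$|F_s(y)-F_s(y')|\le C\|y-y'\|\quad\text{if }\|y-y'\|\le s/2.\tag{9}$$
*Then the function (7), completed by $\varphi$ on $Q$, satisfies $|E\varphi-f|\le Cr$ and $\operatorname{Lip}E\varphi\le4C$.*

**Proof.** By (8),
$$|E\varphi-f|\le(2-r/s)\,Cs+(r/s-1)\,2Cs=Cr.$$
On the layer $\{s\le r\le2s\}$ we also have $|F_{2s}-F_s|\le3Cs$, and the weights in (7) are $(1/s)$-Lipschitz. For two points of this layer at distance at most $s/2$, (9) therefore gives $|E\varphi(y)-E\varphi(y')|\le4C\|y-y'\|$. Every point sufficiently close to $y\notin Q$ shares a layer with $y$, so Lemma 1 applies. ∎

**Theorem 1.** *Let (2) hold and let $\operatorname{Lip}\varphi\le L$, where $L$ is known. Steps 1–5 compute the function (7) with at most two evaluations of $\varphi$. The rule is monotone, and*
$$\operatorname{Lip}E\varphi\le192\,\kappa NL,\qquad |E\varphi(y)-\varphi(\pi(y))|\le48\,\kappa NL\,r(y).$$

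**Proof.** We verify (8) and (9) with $C=A=48\kappa NL$.

Let $r(y)\le2s$ and $c=c_s(y,h)$. By (4) and (5), $|f(z(c))-f(y)|\le5\kappa Ls<Bs$. It follows from (5) that $c$ is low if $Ash\le f(y)-2Bs$, and is not low if $Ash\ge f(y)+As$. Hence the supremum in (6) is finite and (8) holds.

Now let also $r(y')\le2s$ and $\|y-y'\|\le s/2$. Suppose that $c=c_s(y,h)$ is low, and put
$$h'=h-\|y-y'\|/s,\qquad c'=c_s(y',h').$$
Then $c'\le c$ in every component. We claim that $c'$ is low. This is clear if $c'=c$. Otherwise the sum of the components decreases by at least one, so $\theta(c')\le\theta(c)-2Bs$. On the other hand, (3) and (5) give $|f(z(c))-f(z(c'))|\le7\kappa Ls$. Consequently,
$$\theta(c')\le f(z(c))-2Bs\le f(z(c')),$$
which proves the claim. Taking the supremum over $h$, we obtain $F_s(y')\ge F_s(y)-A\|y-y'\|$. By symmetry, (9) follows, and Lemma 2 gives both estimates.

Let us count the evaluations. If $s\le r(y)<2s$, all cells of scales $s$ and $2s$ over $y$ have their nodes within distance $s$ of $y$. By (4),
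$$|f(z(c))-f(y)|\le6\kappa Ls=Bs/2.$$
Their thresholds are integer multiples of $Bs$. A threshold smaller than $\tau$ is therefore at most $f(y)-Bs/2$, and a threshold larger than $\tau$ exceeds $f(y)+Bs/2$. Thus the decisions of Step 3 are correct.

These thresholds are also pairwise distinct. Indeed, every component of $c_s(y,h)$ is nondecreasing in $h$, so different cells of the same scale over $y$ have different sums of components. Moreover, $\theta(c)/(Bs)$ is odd at scale $s$ and even at scale $2s$. Hence Step 4 concerns at most one cell.

Finally, increasing $\varphi$ can only enlarge the set of low cells, so the rule is monotone. ∎

**Corollary 1.** *Under the conditions of Theorem 1, the function $\Psi=E\varphi+96\kappa NL\,r$ is an exact penalty function for problem (1): its global minimizers over $D$ are precisely the solutions of (1). One value of $\Psi$ costs at most two evaluations of $\varphi$, and*
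$$\operatorname{Lip}\Psi\le288\,\kappa NL,\qquad \varphi(\pi(y))\le\Psi(y).$$

**Proof.** We have $\Psi=\varphi$ on $Q$. Outside $Q$, Theorem 1 gives $\Psi(y)\ge\varphi(\pi(y))+48\kappa NL\,r(y)>\varphi^*$. The bound on the constant follows from $\operatorname{Lip}r\le1$. ∎

Any Lipschitz method for box constraints, including those based on Peano curves [21], can now be applied to $\Psi$. If $y$ is $\varepsilon$-optimal for $\Psi$, then $\pi(y)$ is a feasible $\varepsilon$-optimal point of (1).

With exponentially many evaluations the factor $N$ can be removed by truncating McShane's formula. Put
$$F_s(y)=\min\{f(z)+20\kappa L\|y-z\|:\ z\in s\mathbb Z^N,\ \|y-z\|\le2s\}.\tag{10}$$
By (4), the values $f(z)$ involved differ from $f(y)$ by at most $8\kappa Ls$. Some $z$ lies within $s/2$ of $y$, so $|F_s(y)-f(y)|\le18\kappa Ls$. Every minimizing $z$ therefore lies within $1.3s$ of $y$, and remains admissible when $y$ moves by at most $s/2$. Thus (8) and (9) hold with $C=20\kappa L$, and we obtain a rule of depth $2\cdot5^N$ with constant $80\kappa L$.

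Both constructions use $L$. The next theorem is a version of Whitney's construction [22] that does not. We include a proof, based on shifted dyadic grids as in Chan [3], because the exact number of evaluations matters here.

**Theorem 2.** *If (2) holds, there is a linear, monotone, non-adaptive rule of depth $N+1$ such that $\operatorname{Lip}E\varphi\le36\kappa(N+2)^2\operatorname{Lip}\varphi$ for all Lipschitz $\varphi$.*

**Proof.** Let $p$ be the odd number among $N+1$ and $N+2$. For $0\le i\le N$, let system $i$ consist of the half-open dyadic cubes of side at most one, shifted by $(i/p,\dots,i/p)$. Call a cube of side $s$ and centre $z$ *good* if $s\le r(\bar z)$.

Let $y\in D\setminus Q$. A cube containing $y$ is good if $s\le2r(y)/3$, and can be good only if $s\le2r(y)$. Let $W_i(y)$ be the largest good cube of system $i$ containing $y$. Denote its centre by $z^i(y)$, and the distance from $y$ to its complement in $\mathbb R^N$ by $\psi_i(y)$. Then $\|z^i(y)-y\|\le r(y)$. Define
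$$E\varphi(y)=\frac{\sum_i\psi_i(y)f(z^i(y))}{\sum_i\psi_i(y)}.$$

Take the scale $s\in(r(y)/3,\,2r(y)/3]$. Since $p$ is odd, parallel grid hyperplanes of this scale from different systems are at least $s/p$ apart. Each coordinate of $y$ is therefore closer than $s/(2p)$ to the grid of at most one system. There are $N$ coordinates and $N+1$ systems, so
$$\sum_i\psi_i(y)\ge\frac s{2p}\ge\frac{r(y)}{6p}.\tag{11}$$

Let $L=\operatorname{Lip}\varphi$. By (4), $|E\varphi-f|\le4\kappa Lr$. Fix $y$ and put $d_i(y')=f(z^i(y'))-E\varphi(y)$. By (3), $|d_i(y')|\le6\kappa Lr(y)+o(1)$ as $y'\to y$. Since $\sum_i\psi_i(y)d_i(y)=0$,
$$E\varphi(y')-E\varphi(y)=\frac{\sum_i\big(\psi_i(y')d_i(y')-\psi_i(y)d_i(y)\big)}{\sum_i\psi_i(y')}.$$
The cubes $W_i(y)$ and $W_i(y')$ are equal or disjoint. In the first case $d_i(y')=d_i(y)$ and $|\psi_i(y')-\psi_i(y)|\le\|y-y'\|$. In the second, $\psi_i(y)+\psi_i(y')\le\|y-y'\|$. In both cases the $i$-th term of the numerator has absolute value at most $(6\kappa Lr(y)+o(1))\|y-y'\|$. By (11), Lemma 1 applies with $C_2=36\kappa p(N+1)L$. ∎

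## 4. Lower bounds

All the lower bounds use one family of feasible regions. Multiplying the coordinates and the function values by a number $n$ changes no Lipschitz constant, so we may replace $D$ by the cube $D_n=nD$.

Let $V$ be a maximal subset of $D_n$ whose points are at mutual distances at least one. Every point of $D_n$ is within distance one of $V$. Put
$$Q_n=\{y\in D_n:\ \operatorname{dist}(y,V)-1/4\le0\}.$$
This region is defined by one Lipschitz constraint and is a finite union of disjoint boxes of positive volume. It satisfies the assumptions of [20].

For $a:V\to\mathbb R$ let $\varphi_a$ be equal to $a(v)/8$ on the box around $v$. The boxes around $v$ and $v'$ are at distance at least $\|v-v'\|/2$, so $\operatorname{Lip}\varphi_a\le\frac14\operatorname{Lip}a$. Given a $(\Lambda,K)$-rule of depth $k$ for $Q_n$, write
$$\Phi_a=8E\varphi_a,\qquad M=8K.$$
These functions have the following properties.

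- **(P1)** For fixed $y$, the map $a\mapsto\Phi_a(y)$ is computed by a decision tree that reads at most $k$ coordinates of $a$.
- **(P2)** If $\operatorname{Lip}a\le4\Lambda$, then $\Phi_a$ is continuous.
- **(P3)** If $\operatorname{Lip}a\le4$, then $\operatorname{Lip}\Phi_a\le M$. In particular, $|\Phi_a(y)-a(v)|\le M$ when $\|y-v\|\le1$.

An adaptive rule has no fixed cover to which Lebesgue's theorem could be applied. We construct one by assigning each $y$ to the points of $V$ that have the greatest influence on the value at $y$. The following lemma limits the number of ties.

**Lemma 3.** *Let a random vector $a$ have independent coordinates with finite ranges, and let a real function $F$ be computed by a decision tree of depth $k$. Let $a'$ be an independent copy of $a$, and let $a^{(v)}$ be obtained from $a$ by resampling coordinate $v$. Put*
$$W=\mathbb E|F(a)-F(a')|,\qquad \operatorname{Inf}_v=\mathbb E|F(a)-F(a^{(v)})|.$$
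*Then $W\le k\max_v\operatorname{Inf}_v$ and $\sum_v\operatorname{Inf}_v\le kW$.*

**Proof.** The inequality of O'Donnell, Saks, Schramm and Servedio [19, Theorem 3.1] states that $W\le\sum_v\delta_v\operatorname{Inf}_v$, where $\delta_v$ is the probability that the tree reads $v$. Since $\sum_v\delta_v\le k$, the first claim follows.

For the second, let $g$ be the indicator of $\{F>t\}$. It is a sum of indicators of leaves, each depending on at most $k$ coordinates. Its orthogonal decomposition $g=\sum_Sg_S$ (see [4]) therefore contains only sets $S$ with $|S|\le k$. Since $g$ takes only the values $0$ and $1$,
$$\sum_v\mathbb E|g(a)-g(a^{(v)})|=2\sum_S|S|\,\mathbb Eg_S^2\le2k\sum_{S\ne\emptyset}\mathbb Eg_S^2=k\,\mathbb E|g(a)-g(a')|.$$
It remains to integrate over $t$. ∎

**Theorem 3.** *Let $n>32K+6$. If $Q_n$ admits a $(\Lambda,K)$-rule of depth $k$, then*
$$16K+3>\Lambda\,\lfloor N/k^2\rfloor.\tag{12}$$
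*If the rule is non-adaptive, then $k\ge N+1$.*

**Proof.** Put $R=2M+3=16K+3$ and $J=\lceil R/\Lambda\rceil$. For $y\in D_n$ and $0\le j\le J$ define
$$t_y^j(v)=\min\big\{j\Lambda,\ \max\{R-\|v-y\|,0\}\big\}.$$
For $1\le j\le J$ let $\mathbb P_{y,j}$ be the product distribution under which $a(v)$ takes the integer value $\ell$ with probability proportional to
$$\max\big\{1-\operatorname{dist}\big(\ell,\,[t_y^{j-1}(v),t_y^j(v)]\big),\ 0\big\}.$$
These probabilities are continuous in $y$. On the support we have $t_y^j-\Lambda-1<a<t_y^j+1$. The points of $V$ are at least one apart, so $\operatorname{Lip}a\le\Lambda+3\le4\Lambda$. All the supports lie in one finite set of integer vectors.

Let $\operatorname{Inf}_{v,j}(y)$ be the influence of $v$ on $a\mapsto\Phi_a(y)$ under $\mathbb P_{y,j}$, and put
$$w_v(y)=\sum_{j=1}^J\operatorname{Inf}_{v,j}(y).$$
By (P2), the functions $w_v$ are continuous. If $\|v-y\|\ge R$, then $a(v)=0$ almost surely and $w_v(y)=0$.

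We show that $\max_vw_v(y)>0$ for every $y$. The support of $\mathbb P_{y,j}$ contains both $\lfloor t_y^{j-1}\rfloor$ and $\lfloor t_y^j\rfloor$. The first vector of this chain is zero, and the last has Lipschitz constant at most two. By (P3),
$$\Phi_0(y)\le M<R-2-M\le\Phi_{\lfloor t_y^J\rfloor}(y).$$
Hence $\Phi_a(y)$ is not constant on one of the supports. By Lemma 3, some influence is positive.

Lemma 3 also gives $\sum_v\operatorname{Inf}_{v,j}\le k^2\max_v\operatorname{Inf}_{v,j}\le k^2\max_vw_v$. Summing over $j$,
$$\sum_vw_v(y)\le Jk^2\max_vw_v(y).\tag{13}$$

The closed sets $U_v=\{y:w_v(y)=\max_{v'}w_{v'}(y)\}$ cover $D_n$. Each lies within distance $R$ of its point $v$, so none meets two opposite faces of $D_n$. Lebesgue's covering theorem (see [8]) states that, in a finite closed cover of an $N$-cube with this property, some point belongs to at least $N+1$ sets. By (13), $N+1\le Jk^2$. Therefore $R/\Lambda>J-1\ge\lfloor N/k^2\rfloor$, which is (12).

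For a non-adaptive rule at most $k$ of the numbers $w_v(y)$ are nonzero. The same point then gives $k\ge N+1$. ∎

**Corollary 2.** *When a bound on the constant is known, two is the least depth for which the factor $K$ can be bounded independently of $Q$. For every $k\ge2$, the least such factor at depth $k$ lies between $(\lfloor N/k^2\rfloor-3)/16$ and $192N$. Rules for an unknown constant with a factor independent of $Q$ need depth at least $\sqrt{N+1}$.*

**Proof.** A rule of depth one is non-adaptive. The first two statements therefore follow from Theorem 1 with $\kappa=1$ and Theorem 3 with $\Lambda=1$. For the last, let $\Lambda\to\infty$ in (12). ∎

Inequality (12) also shows that, when $k^2\le N$, an overestimate of the constant is paid for in proportion. The constant of the filled function is governed by the a priori bound, even if $\varphi$ itself varies much more slowly.

For monotone rules the threshold can be found exactly. This class contains nearest-point filling, averages with nonnegative weights fixed in advance, and all the rules of Section 3. We use the following observation of Kahn, Saks and Sturtevant [13]. For a family $\Delta$ of sets of vertices of a simplex, $|\Delta|$ denotes the union of the corresponding faces.

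**Lemma 4.** *Let $\Delta$ be a family of subsets of an $\ell$-element set, $\ell\ge1$, that contains $\emptyset$ and is closed under taking subsets. If membership in $\Delta$ is decided by a tree that tests fewer than $\ell$ elements, then $|\Delta|$ is nonempty and contractible.*

**Proof.** If the tree makes no test, $|\Delta|$ is the whole simplex. Otherwise let $i$ be the first element tested. Put $\Delta^0=\{I\in\Delta:i\notin I\}$ and $\Delta^1=\{I:i\notin I,\ I\cup\{i\}\in\Delta\}$. Both are families on $\ell-1$ elements, decided with fewer than $\ell-1$ tests. By induction, $|\Delta^0|$ is nonempty and contractible.

If $\Delta^1$ has no members, then $|\Delta|=|\Delta^0|$. Otherwise $|\Delta^1|$ is also nonempty and contractible. Then $|\Delta|$ is the union of two contractible complexes, $|\Delta^0|$ and the cone over $|\Delta^1|$, whose intersection $|\Delta^1|$ is contractible. ∎

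**Theorem 4.** *Let $n$ be sufficiently large in terms of $N$ and $\Lambda$. Every monotone $(\Lambda,K)$-rule of depth at most $N$ for $Q_n$ has*
$$K\ge(\Lambda-1)/4.$$
*Consequently, $N+1$ is the least depth of monotone rules for an unknown constant with a factor independent of $Q$.*

**Proof.** Fix an $N$-dimensional simplex in $D$, and let $T\subset D_n$ be its dilation by $n$. Let $\beta_0,\dots,\beta_N$ be the barycentric coordinates of $T$, regarded as affine functions on $\mathbb R^N$. For large $n$, each of them varies by less than $1/(N+1)$ over distances up to $\Lambda$.

Colour each $v\in V$ by an index $i$ for which $\beta_i(v)$ is largest, so that $\beta_i(v)\ge1/(N+1)$. For $y\in T$ put $I(y)=\{i:\beta_i(y)>0\}$. Every $v$ with $\|v-y\|\le\Lambda$ has its colour in $I(y)$.

For $I\subset\{0,\dots,N\}$ let $a_I$ be equal to $4\Lambda$ at the points with colour in $I$, and to zero elsewhere. Then $\operatorname{Lip}a_I\le4\Lambda$. Define
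$$\Delta_y=\{I:\ \Phi_{a_I}(y)\le M\}.$$
This family contains $\emptyset$ by (P3), and is closed under taking subsets by monotonicity. Reading one coordinate of $a_I$ tests one colour. Thus $\Delta_y$ is decided by testing at most $N$ of the $N+1$ colours. By Lemma 4, $|\Delta_y|\subset T$ is a nonempty contractible polyhedron.

The graph of the map $y\mapsto|\Delta_y|$ is a finite union of products of a set $\{y\in T:\Phi_{a_I}(y)\le M\}$ with a face of $T$. It is closed by (P2). The Eilenberg–Montgomery theorem [5] states that a map with closed graph from a simplex to its nonempty compact acyclic subsets has a fixed point. Hence $y\in|\Delta_y|$ for some $y\in T$, which means that $I(y)\in\Delta_y$.

The function $b(v)=4(\Lambda-\|v-y\|)$ satisfies $b\le a_{I(y)}$ and $\operatorname{Lip}b\le4$. By monotonicity and (P3),
$$M\ge\Phi_{a_{I(y)}}(y)\ge\Phi_b(y)\ge4(\Lambda-1)-M.$$
Since $M=8K$, the inequality of the theorem follows. The last statement follows by taking $\Lambda>4K+1$ and using Theorem 2. ∎

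It remains to ask whether a moderate number of evaluations can remove the dependence on $N$. The next theorem shows that the exponential depth of (10) is necessary. The argument that two sets of queries must intersect is familiar from lower bounds for local filters [1]. The separate treatment of frequently read points follows the idea of heavy queries of Impagliazzo and Rudich [9].

**Theorem 5.** *There is an absolute constant $c_0>0$ such that, for $n\ge8N$, every $(1,K)$-rule of depth $k$ for $Q_n$ satisfies*
$$K^4\log(kN)\ge c_0N.$$

**Proof.** We may assume that $k\le2^N$ and $K\le N^{1/4}$, since otherwise the claim is immediate. Put
$$R=\lceil4M\rceil,\qquad \omega=64(R+1),\qquad \varepsilon=1/(8M).$$
Then $R\le33K\le8^N$.

Let $\operatorname{Lip}a\le4$. Call $S\subset V$ a *certificate* for $(a,y)$ if $|S|\le k$ and $\Phi_{a'}(y)=\Phi_a(y)$ for every $a'$ with $\operatorname{Lip}a'\le4$ that agrees with $a$ on $S$. A certificate exists by (P1). For fixed $a$ and $S$, the corresponding points $y$ form a closed set by (P3). Hence the first certificate in a fixed order, denoted by $S(a,y)$, is a Borel function of $y$.

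We raise the data step by step, without changing them at the points that are read too often. Start with $a^0=0$. Given $a^j$, put
$$U_v^j=\{y:v\in S(a^j,y)\},\qquad P_j=\{v:\operatorname{vol}U_v^j>\omega^N\},$$
$$a^{j+1}(v)=\min\Big\{a^j(v)+1,\ \min_{q\in P_j}\big(a^j(q)+\|v-q\|\big)\Big\},$$
where the minimum over the empty set is $+\infty$. By induction, $\operatorname{Lip}a^j\le1$, $0\le a^j\le a^{j+1}\le a^j+1$, and $a^{j+1}=a^j$ on $P_j$. Also,
$$\sum_v\operatorname{vol}U_v^j\le kn^N,\qquad |P_j|\le k(n/\omega)^N.\tag{14}$$

Let $P=P_0\cup\dots\cup P_{R-1}$. If $\operatorname{dist}(v,P)\ge R$, then $a^R(v)=R$. The points within distance $R+1$ of $P$ have volume at most $Rk\,32^{-N}n^N\le n^N/4$. The points of $D_n$ within distance one of its boundary have volume at most $2Nn^{N-1}\le n^N/4$. For every other $y\in D_n$, (P3) gives
$$\Phi_{a^R}(y)-\Phi_{a^0}(y)\ge R-2M\ge R/2.$$
Thus there are an index $j<R$ and a measurable set $Y$ of such points, with $\operatorname{vol}Y\ge n^N/(2R)$, on which $\Phi_{a^{j+1}}-\Phi_{a^j}\ge1/2$.

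Let $y\in Y$ and $\|y'-y\|\le\varepsilon$. We claim that $S(a^j,y)$ and $S(a^{j+1},y')$ have a common point outside $P_j$. Suppose not, and let $a$ be equal to $a^j$ on the first set and to $a^{j+1}$ elsewhere. Then $a$ agrees with $a^{j+1}$ on the second set, and $\operatorname{Lip}a\le2$. This gives the contradiction
$$\tfrac12\le\Phi_{a^{j+1}}(y)-\Phi_{a^j}(y)=\big(\Phi_{a^{j+1}}(y)-\Phi_{a^{j+1}}(y')\big)+\big(\Phi_a(y')-\Phi_a(y)\big)\le2M\varepsilon=\tfrac14 .$$
Let $\chi$ be the uniform probability density on $[-\varepsilon,\varepsilon]^N$. Integrating the claim against $\chi(y'-y)$, we obtain
$$\frac{n^N}{2R}\le\sum_{v\notin P_j}\int\big(\mathbf 1_{U_v^j}*\chi\big)\,\mathbf 1_{U_v^{j+1}}.\tag{15}$$

To estimate the right-hand side we use Ball's inequality [2],
$$\int_{\mathbb R}\Big|\frac{\sin\pi t}{\pi t}\Big|^{2\mu}dt\le\mu^{-1/2},\qquad\mu\ge1.$$
For $\mu=(e^2\omega/(2\varepsilon))^2$ it gives $\int|\hat\chi|^{2\mu}\le(e^2\omega)^{-N}$, where $\hat\chi$ is the Fourier transform. By Markov's inequality, the set $\{|\hat\chi|^2\ge e^{-N/\mu}\}$ has volume at most $(e\omega)^{-N}$. Split Plancherel's integral over this set and its complement. For every $U$ with $\operatorname{vol}U\le\omega^N$ we get
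$$\int(\mathbf 1_U*\chi)^2\le(\operatorname{vol}U)^2(e\omega)^{-N}+e^{-N/\mu}\operatorname{vol}U\le2e^{-N/\mu}\operatorname{vol}U.$$
By the Cauchy–Schwarz inequality and (14), the right-hand side of (15) is at most $\sqrt2\,e^{-N/(2\mu)}kn^N$. Hence
$$\frac N{2\mu}\le\log(2\sqrt2\,Rk)\le8\log(kN).$$
Since $\mu=O(K^4)$, the theorem is proved. ∎

The paper [20] works with the Euclidean norm, and the table of Section 1 holds for that norm too, because all norms on $\mathbb R^N$ are equivalent. A Euclidean $L$-Lipschitz function is $\sqrt NL$-Lipschitz in the maximum norm, so Theorem 1 with $\kappa=1$ gives the Euclidean factor $192N^{3/2}$. The proof of Theorem 3 applies without change when $V$ and $Q_n$ are defined by Euclidean distances. The optimal Euclidean factor at depth two therefore has order between $N$ and $N^{3/2}$.

## 5. Conclusions

The cost of completing a partially defined Lipschitz function has been studied for deterministic rules without memory that can find nearby feasible points. The cost of finding those points has not been counted. In the worst case over feasible regions, the following holds:

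- If a bound on the constant is known, two evaluations per point are necessary and sufficient for a Lipschitz extension in every dimension. They also give an exact Lipschitz penalty function.
- With any fixed number $k\ge2$ of evaluations, the optimal growth of the constant in the maximum norm has order $N$.
- If the constant is unknown, monotone rules need exactly $N+1$ evaluations, and arbitrary rules need at least $\sqrt{N+1}$. Thus features (iii) and (iv) together force a number of evaluations that grows with the dimension, whereas (iv) alone does not.
- A factor independent of $N$ in the maximum norm requires exponentially many evaluations, and exponentially many suffice when the bound is known.

The last point supports the use of the index scheme in high dimension. The usual bound on the number of trials of a covering method is proportional to the $N$-th power of the Lipschitz constant (see [6] for such methods). Filling in multiplies the resulting bound on evaluations by $kK^N$, and by Theorem 5 this quantity is exponential in $N$ for every rule on $Q_n$, $n\ge8N$.

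Two questions are not settled here. The first is whether a non-monotone rule for an unknown constant can use fewer than $N+1$ evaluations. The second is the exact order of the factor for two evaluations in the Euclidean norm.

## References

[1] P. Awasthi, M. Jha, M. Molinaro, S. Raskhodnikova. Limitations of local filters of Lipschitz and monotone functions. *ACM Trans. Comput. Theory* 7(1).

[2] K. Ball. Cube slicing in $\mathbb R^n$. *Proc. Amer. Math. Soc.* 97 (1986), 465–473.

[3] T. M. Chan. Approximate nearest neighbor queries revisited. *Discrete Comput. Geom.* 20 (1998), 359–373.

[4] B. Efron, C. Stein. The jackknife estimate of variance. *Ann. Statist.* 9 (1981), 586–596.

[5] S. Eilenberg, D. Montgomery. Fixed point theorems for multi-valued transformations. *Amer. J. Math.* 68 (1946), 214–222.

[6] Yu. G. Evtushenko. Numerical methods for finding global extrema (case of a non-uniform mesh). *USSR Comput. Math. Math. Phys.* 11(6) (1971), 38–54.

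[7] C. L. Fefferman, A. Israel, G. K. Luli. Sobolev extension by linear operators. arXiv:1205.2525.

[8] W. Hurewicz, H. Wallman. *Dimension Theory*. Princeton University Press, 1941.

[9] R. Impagliazzo, S. Rudich. Limits on the provable consequences of one-way permutations. *Proc. STOC* 1989, 44–61.

[10] M. Jha, S. Raskhodnikova. Testing and reconstruction of Lipschitz functions with applications to data privacy. *SIAM J. Comput.* 42 (2013), 700–731.

[11] F. Jiang, G. K. Luli. $C^2(\mathbb R^2)$ nonnegative extension by bounded-depth operators. arXiv:2008.04962.

[12] W. B. Johnson, J. Lindenstrauss, G. Schechtman. Extensions of Lipschitz maps into Banach spaces. *Israel J. Math.* 54 (1986), 129–138.

[13] J. Kahn, M. Saks, D. Sturtevant. A topological approach to evasiveness. *Combinatorica* 4 (1984), 297–306.

[14] U. Lang, T. Schlichenmaier. Nagata dimension, quasisymmetric embeddings, and Lipschitz extensions. *Int. Math. Res. Not.* 2005, 3625–3655.

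[15] J. Lange, E. Linder, S. Raskhodnikova, A. Vasilyan. Local Lipschitz filters for bounded-range functions with applications to arbitrary real-valued functions. arXiv:2308.14716.

[16] J. R. Lee, A. Naor. Extending Lipschitz functions via random metric partitions. *Invent. Math.* 160 (2005), 59–95.

[17] E. J. McShane. Extension of range of functions. *Bull. Amer. Math. Soc.* 40 (1934), 837–842.

[18] A. Naor. *Extension, Separation and Isomorphic Reverse Isoperimetry*. Mem. Eur. Math. Soc., 2024.

[19] R. O'Donnell, M. Saks, O. Schramm, R. A. Servedio. Every decision tree has an influential variable. *Proc. FOCS* 2005; arXiv:cs/0508071.

[20] Ya. D. Sergeyev, P. Pugliese, D. Famularo. Index information algorithm with local tuning for solving multidimensional global optimization problems with multiextremal constraints. *Math. Program.* 96 (2003), 489–512; arXiv:1103.3390.

[21] R. G. Strongin, Ya. D. Sergeyev. *Global Optimization with Non-Convex Constraints: Sequential and Parallel Algorithms*. Kluwer, 2000.

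[22] H. Whitney. Analytic extensions of differentiable functions defined in closed sets. *Trans. Amer. Math. Soc.* 36 (1934), 63–89.
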